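# THE EFFICIENCY OF WINDOW ESTIMATES OF A BROWNIAN REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression function on a Hilbert space of dimension $d\le\infty$ is taken to be random, with mean square increments $|x-y|^{2H}$, $0<H<1$. For every design, a window estimate with locally chosen width has risk at most $C\min(d,\log n)^H$ times that of the optimal spline, where $C$ depends only on $H$. With noisy data, a factor of order $d^H$ is in fact lost under every continuous positive density on a cube. The factor $(\log n)^{H+o(1)}$ is lost under every design whose covariance eigenvalues are $O(j^{-\beta})$, $\beta>1$, and whose window risk decays like a power of $\log n$. For Gaussian designs with eigenvalues $\sim Aj^{-\beta}$, the risk of the spline is found with its exact asymptotic constant.

## INTRODUCTION

Spiegelman (1977) defended window estimates on the ground that they have rates of convergence for irregular functions, while conceding smooth functions to splines. His closing example was a Brownian regression function. He gave upper bounds only, and so left open whether splines are better for irregular functions as well, and by how much. That question is answered here for fractional Brownian regression functions, in finite and infinite dimension.

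Much is known in a fixed dimension. For regular designs the optimal risk has order $n^{-2H/(2H+d)}$; see Ritter (2000), Le Gratiet and Garnier (2012), and Spigler, Geiger and Wyart (2019). For arbitrary points, the local nondeterminism of Pitt (1978) limits prediction from distant observations, with a constant depending on $d$. Ball (1992) found the factor $\sqrt d$ in a related matrix inequality for $H=1/2$ and separated points.

In infinite dimension local nondeterminism fails (Lévy, 1962). Kernel estimates there typically converge at logarithmic rates (Ferraty and Vieu, 2006; Chowdhury and Chaudhuri, 2016), and Mas (2012) gives lower bounds for the worst case at a point. Adcock, Griebel and Maier (2024) treat the approximation of Lipschitz maps under Gaussian designs. Bergsma (2017) uses fractional Brownian kernels on Hilbert space for regression. To my knowledge, neither a dimension-free comparison of windows with splines nor the exact risk under an infinite-dimensional design has been given.

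Theorem 1 bounds the loss of efficiency for every design. Theorems 2 and 3 show that the loss occurs throughout the two classes of designs named in the abstract. Theorem 3 needs no normality, independence of components or small ball condition. Theorem 4 gives the exact constant for Gaussian designs with eigenvalues $\sim Aj^{-\beta}$, and shows that they are asymptotically least favorable for the spline among designs with the same covariance.

## GENERAL FRAMEWORK

Let $X,X_1,\dots,X_n$, $n\ge2$, be independent and identically distributed in a separable real Hilbert space of dimension $d\le\infty$. Fix $0<H<1$. Let $\delta^*$ be a measurable random function, independent of the $X$'s, with
$$E(\delta^*(x)-\delta^*(y))^2=|x-y|^{2H}.\tag{1}$$
The Gaussian case with $H=1/2$ is Lévy's Brownian motion. One observes $\Theta_i=\delta^*(X_i)+\epsilon_i$. The errors are independent of each other and of everything else, with mean zero and variance $\tau^2\ge0$. **The letters $c,C$ denote positive constants depending only on $H$.**

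Consider estimates $\sum a_i\Theta_i$ of $\delta^*(X)$, whose weights sum to one and depend on $X,X_1,\dots,X_n$. Let $R(a)$ be the mean square error given these points.

For the *window estimate*, let $W_i=1$ if $|X_i-X|\le b$ and $W_i=0$ otherwise. Put $N(b)=\sum W_i$ and $a_i=W_i/N(b)$. The width is the smallest $b$ attaining
$$\omega=\min\{b^{2H}+\tau^2/N(b):\ N(b)\ge1\}.$$
It depends on the points, $H$ and $\tau$, but not on the responses. Write $R_n$ for the risk $ER(a)$ of this estimate.

For the *spline*, choose the weights to minimize $R(a)$. Put
$$v=\min_aR(a),\qquad S_n=Ev.$$
This is the ordinary kriging predictor, a smoothing spline (Kimeldorf and Wahba, 1970; Duchon, 1977). If $\delta^*$ and the errors are centered Gaussian, it is the limit of Bayes estimates as the prior on an additive constant becomes flat. No estimate, linear or not, then has risk below $S_n$ uniformly in that constant.

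The following representation goes back to Schoenberg (1938). In any orthonormal basis, and for finitely supported multi-indices $\alpha$, put
$$e(y)_\alpha=\exp(-|y|^2)\prod_j\frac{(\sqrt2\,y_j)^{\alpha_j}}{\sqrt{\alpha_j!}}.$$
Then $e(y)\in\ell^2$ and $\langle e(y),e(y')\rangle=\exp(-|y-y'|^2)$. The squares $e(y)_\alpha^2$ are the probabilities of independent Poisson variables with means $2y_j^2$. Let
$$\nu(dt)=\frac{H\,t^{-H-1}dt}{2\Gamma(1-H)},\qquad t>0,$$
and let $\Phi(y)\in L^2(\nu;\ell^2)$ be the function $t\mapsto e(\sqrt t\,y)-e(0)$. Then $\|\Phi(x)-\Phi(y)\|^2=|x-y|^{2H}$, so by (1) and polarization
$$R(a)=\Big\|\Phi(X)-\sum a_i\Phi(X_i)\Big\|^2+\tau^2\sum a_i^2.\tag{2}$$
For $T,u,w>0$,
$$\nu(T,\infty)=\frac{T^{-H}}{2\Gamma(1-H)},\qquad \int\min(u,wt)\,\nu(dt)=Cu^{1-H}w^H.\tag{3}$$
All risks are unchanged by a translation of the design.

Finally, the *doubling dimension* of a finite set is the least $m\ge1$ such that every subset can be split into at most $2^m$ parts of at most half its diameter. For $n$ points, $m\le\min(4d,\log_2n)$.

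## STATEMENT AND PROOFS OF THE LEMMAS AND THEOREMS

**Lemma 1.** Let $x_1,\dots,x_n$ have doubling dimension $m$, and let $r>0$. If $\sum a_i=1$ and $\sum_{|x_i-x|\le r}|a_i|\le1/2$, then
$$\Big\|\Phi(x)-\sum a_i\Phi(x_i)\Big\|^2\ge c\,r^{2H}m^{-H}.$$
If all $a_i\ge0$, the factor $m^{-H}$ may be omitted.

*Proof.* Take $x=0$. For nonnegative weights and $t\ge r^{-2}$, the inner product with $e(0)$ gives
$$\Big\|e(0)-\sum a_ie(\sqrt t\,x_i)\Big\|\ge\sum a_i\big(1-\exp(-t|x_i|^2)\big)\ge\tfrac14.$$
The last assertion follows from (3).

For general weights a test function vanishing at all distant points is needed. Let $k$ be an odd integer with $10m\le k\le10m+2$, and put
$$F(u)=\Big(\frac{\sin u}{u}\Big)^2\sum_{j>k/2}\binom kj(\sin u)^{2j}(\cos u)^{2(k-j)}.$$
The sum is a binomial probability, and it is at least $1/2$ on $[\pi/4,3\pi/4]$. Hence
$$F\ge0,\qquad\int F\,du\ge c,\qquad\int F(u)^2|u|^{2H+1}du\le C.$$
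The sum is also a trigonometric polynomial of degree at most $2k$, so $\hat F(w)=\int F(u)\exp(\mathrm iuw)\,du$ vanishes for $|w|\ge2k+2$. Since $F$ has a zero of order $k+1$ at the origin, $\hat F$ is orthogonal to all polynomials of degree at most $k$.

Let $U$ be uniform on the unit sphere of $\mathbb R^k$, and put $f(z)=E\hat F(\langle z,U\rangle)$. Then $|f|\le f(0)=\int F$. The density of $\langle z,U\rangle$ on $[-|z|,|z|]$ is proportional to $(1-w^2/|z|^2)^{(k-3)/2}$, a polynomial of degree $k-3$. Therefore $f(z)=0$ for $|z|\ge2k+2$.

Let $Z$ be a matrix of independent standard normal entries, independent of $U$, mapping the span of the $x_i$ to $\mathbb R^k$. By Appendix 1, with probability at least $1/2$,
$$|Zx_i|\ge2^{-7}\sqrt k\,r\quad\text{whenever }|x_i|>r.\tag{4}$$
Put $h=2^7(2k+2)/(\sqrt k\,r)$ and $\chi(s)=1-\sum_ja_j\exp(\mathrm is\langle Zx_j,U\rangle)$. On the event (4),
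$$\tfrac12f(0)\le f(0)-\sum a_jf(hZx_j)=E_U\int F(u)\chi(hu)\,du.$$
The Cauchy–Schwarz inequality, followed by expectation over $Z$, gives
$$c\le h^{2H}\int E|\chi(s)|^2\,|s|^{-2H-1}ds.$$
Since $Z^TU$ is standard normal, $E|\chi(s)|^2=\|e(0)-\sum a_je(sx_j/\sqrt2)\|^2$. With $t=s^2/2$, the integral becomes $C\|\Phi(0)-\sum a_j\Phi(x_j)\|^2$. Finally, $h^{2H}\le Cm^Hr^{-2H}$. Q.E.D.

**Theorem 1.** For every realization of the points and every $\tau\ge0$:

(a) the window estimate has $R(a)\le\omega$, and every choice of nonnegative weights has $R(a)\ge c\,\omega$;

(b) $v\ge c\,\omega\,m^{-H}$, where $m$ is the doubling dimension of $\{X_1,\dots,X_n\}$.

Consequently, for every distribution of $X$,
$$S_n\le R_n\le C\min(d,\log n)^H\,S_n.$$

Amplification: By (a), no kernel or nearest neighbor rule with nonnegative weights improves on the window by more than a constant. The losses found below therefore apply to all such rules.

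*Proof.* The upper bound follows from (2) and the triangle inequality. For the lower bounds suppose $\omega>0$, and put $r^{2H}=\omega/2$. If $\sum_{|X_i-X|\le r}|a_i|\le1/2$, apply Lemma 1. Otherwise $N(r)\ge1$, and the definition of $\omega$ gives $\tau^2/N(r)\ge\omega/2$. Then
$$\tau^2\sum a_i^2\ge\frac{\tau^2}{4N(r)}\ge\frac\omega8.\qquad\text{Q.E.D.}$$

From now on $E|X|^2<\infty$. Let
$$D_N=\inf_{\dim V\le N}E\operatorname{dist}^2(\Phi(X),V),$$
the infimum being over linear subspaces. The operator $\rho_t=E[e(\sqrt tX)\otimes e(\sqrt tX)]$ has trace one. Let $\ell_n(t)$ be the sum of all but its $n$ largest eigenvalues.

**Lemma 2.** For every $N$ and every $u>0$ with $u\ge\tau^2$,
$$\int\ell_n(t)\,\nu(dt)\le S_n\le D_N+\frac{u(N+1)}n+E\frac{v^2}{v+u}.$$
In particular, if $N\le n^{1-\varepsilon}$ with $0<\varepsilon<1$ fixed, then $S_n\le D_N+O(n^{-\varepsilon(1-H)/2})$.

Amplification: The lower bound follows Micchelli and Wahba (1981). The upper bound is a leave-one-out argument, as in Mourtada and Rosasco (2022). The nonzero eigenvalues of $\rho_t$ are those of the kernel $\exp(-t|x-y|^2)$ under the law of $X$. If $X$ is a sum of independent components in orthogonal subspaces, they are products of the eigenvalues for the components. Discarding components can then only lower $\ell_n(t)$.

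*Proof.* Given $X_1,\dots,X_n$, the vector $\sum a_ie(\sqrt tX_i)$ lies in a fixed space of dimension at most $n$. Its mean square distance from $e(\sqrt tX)$ is therefore at least $\ell_n(t)$. Integrate and use (2).

For the upper bound, put $X_0=X$. Let $K$ be the matrix with entries $\langle\Phi(X_i),\Phi(X_j)\rangle+B$, $0\le i,j\le n$, where $B>0$. Put
$$v_i=\min_a\Big\{\Big\|\Phi(X_i)-\sum_{j\ne i}a_j\Phi(X_j)\Big\|^2+B\Big(1-\sum_{j\ne i}a_j\Big)^2+u\sum_{j\ne i}a_j^2\Big\},$$
with unrestricted weights. The Schur complement formula gives $v_i+u=1/[(K+uI)^{-1}]_{ii}$.

If $\dim V\le N$, then $K$ is the sum of a matrix of rank at most $N+1$ and the Gram matrix of the components of the $\Phi(X_i)$ orthogonal to $V$. Hence
$$\sum_i\frac{v_i}{v_i+u}=\operatorname{tr}K(K+uI)^{-1}\le N+1+\frac1u\sum_i\operatorname{dist}^2(\Phi(X_i),V).$$
As $B\to\infty$, $v_0$ increases to a limit which is at least $v$. By exchangeability,
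$$E\frac{uv}{v+u}\le D_N+\frac{u(N+1)}n.$$
Add $E[v^2/(v+u)]$ to both sides.

For the last assertion take $u=n^{\varepsilon/2}$. One has $v^2/(v+u)\le v^{2-H}u^{H-1}$, and $Ev^{2-H}$ is bounded because $v\le|X-X_1|^{2H}+\tau^2$. Q.E.D.

**Lemma 3.** Let $P$ be an orthogonal projection of rank $M$ on $\ell^2$ with $Pe(0)=e(0)$. For every point $z$, integer $J\ge1$ and $b>0$, there is a space $V$ of dimension at most $JM+1$ such that, for all $y$,
$$\operatorname{dist}^2(\Phi(z+y),V)\le\int\|(I-P)e(\sqrt t\,y)\|^2\nu(dt)+CJ^{-2H(1-H)}b^{2H}\Big(1+\frac{|y|^2}{b^2}\Big).$$

*Proof.* First let $z=0$. Put $h=J^{-H}/b$ and $s=\sqrt t$. Define $s'=h\lfloor s/h\rfloor$ for $s<Jh$, and $s'=0$ otherwise. The step functions $t\mapsto Pe(s'y)-e(0)$ lie in a subspace of $L^2(\nu;\ell^2)$ of dimension at most $JM$.

The difference from $\Phi(y)$ is the orthogonal sum of $(I-P)e(sy)$ and $P(e(sy)-e(s'y))$. By (3), the squared norm of the second part is at most
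$$2|y|^2\int\min(h^2,t)\,\nu(dt)+2\nu(J^2h^2,\infty)\le C\big(h^{2-2H}|y|^2+(Jh)^{-2H}\big).$$
This is the stated error.

For general $z$, the map $\Phi(y)\mapsto\Phi(z+y)-\Phi(z)$ preserves inner products. Project the space just found onto the closed span of the $\Phi(y)$, apply this isometry, and adjoin $\Phi(z)$. Q.E.D.

One choice of $P$ will be used twice. Given positive numbers $\gamma_j$ and $L$, retain the coordinates with $\sum\gamma_j\alpha_j\le L$. Summing $\exp(L-\sum\gamma_j\alpha_j)$ over all $\alpha$ bounds the rank. Markov's inequality for the Poisson variables, together with (3), bounds the error. The results are
$$M\le\exp(L)\prod_j\big(1-\exp(-\gamma_j)\big)^{-1},\qquad\int\|(I-P)e(\sqrt t\,y)\|^2\nu(dt)\le C\Big(\frac1L\sum_j\gamma_jy_j^2\Big)^H.\tag{5}$$

**Theorem 2.** Let $\tau>0$ and $d<\infty$. Suppose $X$ has a density $p$ which is continuous and positive on a closed cube and zero elsewhere. Then for all sufficiently large $n$,
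$$c\,d^H\le R_n/S_n\le C\,d^H.$$

*Proof.* Only the left inequality remains. Let $\sigma_d$ be the volume of the unit ball. Define $b(x)$ on the cube by
$$n\sigma_d\,p(x)\,b(x)^{d+2H}=\tau^2,$$
and put $B_n=Eb(X)^{2H}$. Given $X$, the count $N(b(X))$ has mean at most $(1+o(1))\tau^2b(X)^{-2H}$, uniformly. With probability at least $1/2$ it is at most $3\tau^2b(X)^{-2H}$, and then $\omega\ge b(X)^{2H}/3$. Thus $R_n\ge cB_n$.

In (5) take $\gamma_j=1$ and $L=d$, so that $M\le5^d$. Take $J=\lceil d^{1/(2-2H)}\rceil$. There is a number $K$, depending only on $H$, with $JM+1\le(K/2)^d$ for all $d$.

Choose a maximal family of disjoint balls with centers $z$ in the cube and radii $Kb(z)$. By uniform continuity of $p$, for large $n$ each $x$ in the cube has a center $z$ with $|x-z|\le3Kb(z)$ and $b(z)\le2b(x)$. Balls meeting the boundary contribute a lower order term to the count. Comparison of volumes therefore bounds the number of centers by
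$$(1+o(1))\int\frac{dx}{\sigma_dK^db(x)^d}=(1+o(1))\frac{nB_n}{K^d\tau^2}.$$
Apply Lemma 3 at each center with $b=3Kb(z)$, and add the spaces. This gives
$$D_N\le Cd^{-H}B_n\quad\text{for some }N\le2^{1-d}nB_n/\tau^2.$$

Now use Lemma 2 with $u=\tau^2$. The count $N(b(X))$ is conditionally binomial with mean of order $n^{2H/(2H+d)}$, and $v\le\omega$ is bounded. A binomial tail bound gives $Ev^2=O(B_n^2)$. Since also $1/n=o(B_n)$, we obtain $S_n\le Cd^{-H}B_n$ for large $n$. Q.E.D.

Now let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $X$. In the proofs we take $EX=0$, restrict the space to the closed span of the principal axes, and use those axes as the basis.

**Theorem 3.** Let $\tau\ge0$, and suppose $\lambda_j=O(j^{-\beta})$ for some $\beta>1$. For every $K>0$ there is a number $B$, not depending on $n$, such that for large $n$
$$\frac{c\,R_n}{(\log n)^H}\le S_n\le B\Big\{R_{\lfloor\sqrt n\rfloor}\Big(\frac{\log\log n}{\log n}\Big)^H+(\log n)^{-K}\Big\}.$$
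In particular, for $0\le a<\infty$,
$$R_n=(\log n)^{-a+o(1)}\quad\text{if and only if}\quad S_n=(\log n)^{-a-H+o(1)}.$$

*Proof.* The left inequality is Theorem 1. For the right one, take $\gamma_j=2\log(j+1)$ and $L=\frac18\log n$ in (5). The product there is at most $2$, so $M\le2n^{1/8}$.

Let $X_i'$, $i\le\sqrt n$, be further independent copies of $X$, and let $z_i$ be their projections on the first $q$ axes. Apply Lemma 3 at every $z_i$ with $J=\lfloor n^{1/8}\rfloor$ and $b=1$. For large $n$ the sum of the spaces has dimension at most $N=\lfloor n^{7/8}\rfloor$.

Let $X_i'$ be the copy nearest to $X$, and put $y=X-z_i$. Then $|y|^2\le|X-X_1'|^2+|X|^2$. Writing $X^{(j)}$ for the coordinates of $X$,
$$\sum_j\gamma_jy_j^2\le\gamma_q\min_i|X-X_i'|^2+\sum_{j>q}\gamma_j(X^{(j)})^2.$$
Theorem 1(a) gives $E\min_i|X-X_i'|^{2H}\le CR_{\lfloor\sqrt n\rfloor}$. Averaging over $X$ and the copies, and using Jensen's inequality,
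$$D_N\le CL^{-H}\Big\{\gamma_q^HR_{\lfloor\sqrt n\rfloor}+\Big(\sum_{j>q}\gamma_j\lambda_j\Big)^H\Big\}+O(n^{-H(1-H)/4}).$$
The last sum is $O(q^{(1-\beta)/2})$. Take $q$ to be a sufficiently high power of $\lceil\log n\rceil$, and apply Lemma 2. The final assertion follows by taking $K>a+H$ and using the inequalities at $n$ and at $n^2$. Q.E.D.

**Theorem 4.** Let $\tau\ge0$, and suppose $\lambda_j\sim Aj^{-\beta}$ with $A>0$ and $\beta>1$. Put
$$I_\beta=\int_0^\infty\frac{\log(1+1/s)}{(s(1+s))^{1/\beta}}\,ds,\qquad\kappa=\frac{(2AI_\beta^{\,\beta})^H}{2\Gamma(1-H)}.$$

(a) For every such design, $\limsup(\log n)^{\beta H}S_n\le\kappa$.

(b) If $X$ is Gaussian, then $(\log n)^{\beta H}S_n\to\kappa$.

(c) Suppose that for some $K$ and every $q$, the first $q$ standardized principal components have a joint density bounded by $K^q$. Then
$$R_n\asymp(\log n)^{-(\beta-1)H},\qquad S_n\asymp(\log n)^{-\beta H}.$$

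Amplification: Part (c) covers independent standardized components with uniformly bounded densities, and hence Gaussian designs. The proofs of (a) and (b) adapt two ideas from quantum coding: typical subspaces (Schumacher, 1995) and the maximal entropy of Gaussian states (Holevo, Sohma and Hirota, 1999).

*Proof.* Put $T=(\log n/I_\beta)^\beta/(2A)$, so that $\nu(T,\infty)=\kappa(\log n)^{-\beta H}$. Let $Y$ be the projection of $X$ on the first $n$ axes.

(a) Fix $0<\varepsilon<1/4$ and put $t_0=(1-4\varepsilon)^\beta T$. Let $G$ be centered Gaussian with the covariance of $\sqrt{t_0}\,Y$. Let $p_\alpha$ be the nonzero eigenvalues of $E[e(G)\otimes e(G)]$. For $y$ in the span of the first $n$ axes, let $\varphi_\alpha(y)$ be the coordinates of $e(y)$ along the eigenvectors.

By Appendix 2 there is a fixed $\theta\in(0,1)$ such that, for large $n$,
$$\sum_\alpha p_\alpha^{1-\theta}\le n^{\theta(1-3\varepsilon)},\qquad\sum_\alpha p_\alpha^{-\theta}\varphi_\alpha(y)^2=\exp(Q_0+Q(y)).$$
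Here $Q_0$ is a constant and $Q$ is a positive definite quadratic form. Since $E\varphi_\alpha(G)^2=p_\alpha$, Jensen's inequality gives
$$Q_0+t_0EQ(Y)=Q_0+EQ(G)\le\theta(1-3\varepsilon)\log n.\tag{6}$$
Only the covariance of $Y$ enters here.

Let $P$ project on the span of $e(0)$ and the eigenvectors with $p_\alpha\ge n^{-(1-2\varepsilon)}$. Its rank is at most $n^{1-2\varepsilon}+1$, and
$$\|(I-P)e(\sqrt t\,Y)\|^2\le n^{-\theta(1-2\varepsilon)}\exp(Q_0+tQ(Y)).$$
By (6), this is at most $n^{-\theta\varepsilon}$ when $tQ(Y)\le t_0EQ(Y)$. The left side is also always at most $\min(1,2t|Y|^2)$. Therefore, by (3),
$$\int\|(I-P)e(\sqrt t\,Y)\|^2\nu(dt)\le\nu(t_0,\infty)\Big(\frac{Q(Y)}{EQ(Y)}\Big)^H+Cn^{-\theta\varepsilon(1-H)}|Y|^{2H}.$$
The first term has expectation at most $\nu(t_0,\infty)$.

Apply Lemma 3 with $z=0$, $b=1$ and $J=\lfloor n^{\varepsilon/2}\rfloor$. The resulting dimension is at most $n^{1-\varepsilon}$ for large $n$. Moreover $E\|\Phi(X)-\Phi(Y)\|^2=O(n^{-(\beta-1)H})$. The triangle inequality in $L^2$ and Lemma 2 now give
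$$S_n\le(1+o(1))\,\nu(t_0,\infty)=(1+o(1))(1-4\varepsilon)^{-\beta H}\nu(T,\infty).$$
Let $\varepsilon\downarrow0$.

(b) Fix $w>1$, put $t=wT$, and choose $\varepsilon>0$ with $1+\varepsilon<w^{1/\beta}$. Let $p_\alpha$ now be the eigenvalues belonging to $G=\sqrt t\,Y$. Draw $\alpha$ with probabilities $p_\alpha$. By Appendix 2, $-\log p_\alpha$ has mean $(w^{1/\beta}+o(1))\log n$ and variance $O(\log n)$. By Chebyshev's inequality, the $n$ largest eigenvalues have sum at most
$$\Pr(p_\alpha>n^{-1-\varepsilon})+n^{-\varepsilon}\to0.$$
As $X-Y$ is independent of $Y$, it follows that $\ell_n(wT)\to1$. Lemma 2 and Fatou's lemma give
$$\liminf T^HS_n\ge\liminf\int_1^\infty\ell_n(wT)\,\nu(dw)\ge\nu(1,\infty).$$
This matches (a).

(c) Put $q=\lceil\log n\rceil$. If $|X_1-x|^2\le\varepsilon q\lambda_q$, the first $q$ standardized components of $X_1$ lie in a ball of radius $\sqrt{\varepsilon q}$ determined by $x$. This has probability at most $K^q(2\pi\mathrm e\,\varepsilon)^{q/2}$, which is below $1/(2n)$ for a small fixed $\varepsilon$. Hence, by Theorem 1,
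$$c\,(\varepsilon q\lambda_q)^H\le R_n\le C(\log n)^HS_n.$$
Both orders now follow from (a). Q.E.D.

**Examples:**

**Example 1.** Let $X$ be a standard Brownian curve in $L^2[0,1]$, and let $H=1/2$. Then $A=\pi^{-2}$ and $\beta=2$. The substitution $s=\sinh^2u$ gives $I_2=4\int_0^\infty\log\coth u\,du=\pi^2/2$. For every fixed noise level,
$$S_n\sim\frac{\sqrt{\pi/8}}{\log n},\qquad R_n\asymp\frac1{\sqrt{\log n}}.$$
The risk of the spline is of the order of the square of the risk of the window.

**Example 2.** The iterated logarithm in Theorem 3 cannot be removed. Let $\tau=0$ and $X=\sum_{j\ge2}\xi_j/j$. Here the $\xi_j$ are independent and lie in orthogonal blocks, and $\xi_j$ is uniform on $j$ orthonormal vectors. The covariance has the eigenvalue $j^{-3}$ with multiplicity $j-1$, so Theorem 3 applies with $\beta=3/2$. Let $k$ be the least integer with $k!\ge n$, so that $k\sim\log n/\log\log n$.

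A sample point agrees with $X$ in all blocks $j\le k/2$ with probability at least $(kn)^{-1/2}$. It agrees in at least $2k$ of the blocks $k<j\le4k$ with probability at most $2^{3k}k^{-2k}=o(1/n)$. Since distances are bounded, these estimates give $R_n\asymp E\min_i|X-X_i|^{2H}\asymp k^{-H}$.

For $t\ge16k^2$ and $k<j\le4k$, the operator for block $j$ has $j-1$ eigenvalues below $1/k$. Their sum exceeds $0.8$ for large $k$. By the law of large numbers, all but $o(1)$ of the trace of the product of these $3k$ operators is carried by eigenvalues at most $k^{-2k}\le n^{-2}$. Hence $\ell_n(t)\ge1/2$ for all these $t$, and Lemma 2 gives $S_n\ge ck^{-2H}$. With Theorem 3,
$$R_n/S_n\asymp(\log n/\log\log n)^H.$$

## COMMENT

Lévy (1962) discovered that Brownian motion on an infinite-dimensional Hilbert space can be determined at a point by its values at a distance. The theorems give the speed of this determinism. With $n$ exact observations placed anywhere outside the open unit ball about $x$, the infimum of the prediction error $v$ has exact order $(\log n)^{-H}$.

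The lower bound is Theorem 1(b). For the upper bound, Theorem 4(c) with $\tau=0$ shows that some configuration has $v/\min_i|X-X_i|^{2H}=O((\log n)^{-H})$. Rescale that configuration.

## CONCLUSIONS

For a random regression function with the Brownian moments (1), Spiegelman's defense of window estimates holds for every design, up to the $H$-th power of its doubling dimension, provided the width is chosen locally. For the functional designs of Theorem 3 with logarithmic rates, the spline improves the exponent of $\log n$ by exactly $H$. Among linear estimates, that improvement requires negative weights. These statements concern risk averaged over the regression function, not each individual path.

## Appendix 1. A projection inequality

We prove (4) by the chaining method of Indyk and Naor (2007). For a unit vector $y$, the standard chi-square bounds give
$$\Pr(|Zy|\le u\sqrt k)\le(u\sqrt{\mathrm e})^k\quad(u\le1),\qquad\Pr(|Zy|>3u\sqrt k)\le\exp(-2u^2k)\quad(u\ge1).$$

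Put $\eta=2^{-7}$. For $j\ge0$, consider the points with $2^jr<|x_i|\le2^{j+1}r$. They admit nested partitions at levels $l=0,1,\dots$, with at most $2^{m(j+l+9)}$ parts of diameter at most $\eta2^{-l}r$. Choose a representative in each part, and require:

1. $|Zy|\ge12\eta\sqrt k\,2^{j/2}r$ for every representative $y$ at level zero;
2. $|Zy|\le3\sqrt k\,2^{(j+l)/2}|y|$ whenever $y$ is the difference between a representative at level $l+1$ and that of its parent.

Since $k\ge10m$ and $12\eta\sqrt{\mathrm e}<1/4$, the probability of any failure is at most
$$\sum_j2^{m(j+9)-(2+j/2)k}+\sum_{j,l}2^{m(j+l+10)}\exp(-2^{j+l+1}k)<\tfrac12.$$
Each point is joined to a level zero representative by a finite chain. If nothing fails, the image of the chain has length at most
$$3\eta\sqrt k\,2^{j/2}r\sum_l2^{-l/2}<11\eta\sqrt k\,2^{j/2}r.$$
Thus $|Zx_i|\ge\eta\sqrt k\,r$. Q.E.D.

## Appendix 2. The Gaussian kernel under a Gaussian law

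The one-dimensional diagonalization is classical; see Zhu, Williams, Rohwer and Morciniec (1998). For the orthonormal Hermite functions $\psi_a$ and $0<w<1$, Mehler's formula states that
$$\sum_{a\ge0}w^a\psi_a(u)\psi_a(u')=\frac1{\sqrt{\pi(1-w^2)}}\exp\Big\{-\frac{w(u-u')^2}{1-w^2}-\frac{(1-w)(u^2+u'^2)}{2(1+w)}\Big\}.$$
Let $G\sim N(0,\sigma^2)$. Define $s>0$ by $s(1+s)=2\sigma^2$, and put $z=s/(1+s)$. With $u=y\sqrt{(1-z^2)/z}$, set
$$\varphi_a(y)=(\pi(1-z^2))^{1/4}z^{a/2}\psi_a(u)\exp\Big\{\frac{(1-z)u^2}{2(1+z)}\Big\}.$$
Taking $w=z$ gives $\sum_a\varphi_a(y)\varphi_a(y')=\exp(-(y-y')^2)$. Orthonormality of the $\psi_a$ shows that the $\varphi_a(G)$ are orthogonal, with second moments $p_a=(1-z)z^a$. Thus the $p_a$ are the eigenvalues of $E[e(G)\otimes e(G)]$, and the $\varphi_a(y)$ are the corresponding coordinates of $e(y)$.

Taking $w=z^{1-\theta}>z$, where $0<\theta<1$, shows that $\log\sum_ap_a^{-\theta}\varphi_a(y)^2$ is a constant plus a positive multiple of $y^2$. Products over coordinates give the form $Q_0+Q(y)$ used in Theorem 4.

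Next put
$$g_\theta(s)=\frac1\theta\log\sum_ap_a^{1-\theta}=\frac1\theta\log\frac{(1-z)^{1-\theta}}{1-z^{1-\theta}}.$$
This function increases in $s$. It is $O(s^{1-\theta})$ at zero and $O(\log s)$ at infinity. As $\theta\downarrow0$ it decreases to the entropy $g_0(s)=(1+s)\log(1+s)-s\log s$.

Suppose $\lambda_j\sim Aj^{-\beta}$, $t\asymp(\log n)^\beta$ and $s_j(1+s_j)=2t\lambda_j$. For $0\le\theta<1-1/\beta$, comparison of monotone sums with integrals gives
$$\sum_{j\le n}g_\theta(s_j)\sim(2At)^{1/\beta}\int_0^\infty g_\theta(s(x))\,dx,\qquad s(x)(1+s(x))=x^{-\beta}.$$
Since $g_0'(s)=\log(1+1/s)$, Fubini's theorem shows that the integral equals $I_\beta$ at $\theta=0$. It tends to $I_\beta$ as $\theta\downarrow0$ by dominated convergence. This gives the bound on $\sum p_\alpha^{1-\theta}$ in Theorem 4(a), and the mean in Theorem 4(b).

Finally, $-\log p_\alpha$ is a sum of independent terms with variances $s_j(1+s_j)\log^2(1+1/s_j)$. These are bounded, and are $O(s_j^{1-\theta})$ near zero for each $\theta>0$. Their sum is therefore $O(t^{1/\beta})=O(\log n)$. Q.E.D.

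## ACKNOWLEDGMENT

The problem comes from the Introduction and the closing Comment of Spiegelman (1977), though none of its inequalities is used. Expanding a Gaussian kernel in monomials about cluster centers, as in Theorems 2 and 3, is the device of the improved fast Gauss transform (Yang, Duraiswami, Gumerov and Davis, 2003).
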